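\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}

\title{The Cost of Small Strata for Exact Inference about the Average Treatment Effect with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find how short a confidence interval for the average treatment effect (ATE) can be in an experiment with binary outcomes and many strata, if it must be valid for every finite population.
Each stratum has $b$ subjects, of whom $m$ are treated, with $2\le m\le b-2$.
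Widths are averaged over a model in which response rates vary across strata, and are compared in the locally minimax sense as the number of strata grows.
The optimal width is that of a normal interval whose variance is Robins's sharp bound plus a penalty.
An interval with finite-sample coverage, found by solving one linear program, attains it.
For a fixed allocation ratio, the largest penalty is asymptotic to $2\beta/\sqrt{b\log b}$ as $b\to\infty$, where $\beta=0.2801\ldots$ is Bernstein's constant.
In contrast, a penalty of order $1/b$ suffices for asymptotic coverage on average over the model.
In balanced experiments with rare outcomes, the limiting width of the stratified permutation interval of Li, Spertus, and Stark, computed from full randomization $P$-values, exceeds the optimum by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

A stratified experiment divides $n$ subjects into groups and randomizes treatment separately within each group.
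When responses are binary, the randomization alone justifies confidence intervals for the \emph{average treatment effect} (ATE) that have their nominal coverage at every sample size.
This paper asks how short such intervals can be, and how the answer depends on the size of the strata.

\subsection{Exact intervals}

\citet{rigdon}, \citet{liding}, and \citet{acl} invert permutation tests in unstratified experiments.
\citet{lss} give four exact or conservative methods for stratified experiments.
Their \emph{stratified permutation test} (SPT) is usually the narrowest of the four in simulations, and they raise the possibility that another test statistic would do better.
Later work gives fast exact algorithms for matched pairs \citep{zhang,wilson} and intervals based on concentration inequalities \citep{sandoval,freidling}.
\citet{sandoval} and \citet{sudijono} prove minimax lower bounds for estimating the ATE.
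Those bounds concern the worst population, and do not describe the effect of stratum size on the width attainable near a given one.

\subsection{Variance bounds and small strata}

The variance of the usual estimate depends on how the two potential outcomes are paired, which is not observed.
\citet{robins} found the largest variance consistent with given response rates.
\citet{agl} extended the bound to general outcomes, and \citet{yzl} apply it stratum by stratum.
\citet{fogarty} and \citet{bai} construct conservative variance estimates for small strata, and \citet{harshaw} optimize over quadratic variance bounds.

Robins's bound involves the absolute value of the effect in each stratum.
A small stratum says little about that quantity, and we show that accumulating strata does not entirely remove the difficulty.
For strata that all have $b$ subjects, $m$ of them treated, with $2\le m\le b-2$, we prove the following:
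\begin{enumerate}[i.]
\item As the number of strata grows, the locally minimax expected width of a valid interval corresponds to Robins's variance plus a penalty, which is given by a linear program (Theorem~\ref{thm:width}).
\item The largest penalty is of order $1/\min\{m,\,b-m,\,\sqrt{b\log b}\}$.
For a fixed allocation ratio it is asymptotic to $0.5603\ldots/\sqrt{b\log b}$ as $b\to\infty$ (Theorem~\ref{thm:price}).
This is the main result.
\item The Wald interval and SPT can both fail to attain the optimum, the latter by an unbounded factor (Section~\ref{sec:illustration}).
\end{enumerate}

Polynomial approximation of $|t|$ is a familiar tool for estimating nonsmooth functionals \citep{lepski}, and Bernstein's constant appears in the minimax risk found by \citet{cailow}.
The closest analogue of (ii) that we know is due to \citet{vinayak}.
They learn a distribution of success probabilities from $K$ binomial counts of size $b$, with error of order $\max\{1/b,\,1/\sqrt{b\log K}\}$ in suitable ranges.
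Their second term is sampling error and vanishes as $K\to\infty$.
Our penalty remains in that limit.

\section{Notation}

There are $K$ strata of $b$ subjects each, so $n=Kb$.
In each stratum, independently, a simple random sample of $m$ subjects is treated.
Throughout, $\ell:=\min(m,b-m)\ge2$, the level $\alpha\in(0,1)$ is fixed, and $z:=\Phi^{-1}(1-\alpha/2)$.

Consider one stratum.
Subject $j$ has potential outcomes $y_j(1),y_j(0)\in\{0,1\}$ and effect $\delta_j:=y_j(1)-y_j(0)$.
The \emph{table} $\bv=(v_{11},v_{10},v_{01},v_{00})$ counts the subjects with each value of $(y_j(1),y_j(0))$.
The stratum ATE and the fraction of subjects affected by treatment are
\[
\tau(\bv):=(v_{10}-v_{01})/b,\qquad d(\bv):=(v_{10}+v_{01})/b\ \ge\ |\tau(\bv)|.
\]
The numbers of ones observed under treatment and control form a pair $X$ in $\cX:=\{0,\ldots,m\}\times\{0,\ldots,b-m\}$.
Let $J:=|\cX|$, and let $P_\bv$ be the randomization distribution of $X$.
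For a distribution $\mu$ on tables, let $P_\mu:=\sum_\bv\mu(\bv)P_\bv$.
We write $Pg$ and $\mu F$ for expectations.
A function $F$ of the table is \emph{estimable} if there is $g:\cX\to\mathbb R$ with $F(\bv)=P_\bv g$ for all $\bv$.
Then $\mu F$ depends on $\mu$ only through $P_\mu$.

Stratum $k$ has table $\bv_k$, observed pair $X_k$, and difference in sample means $\hat\tau_k$.
The ATE is $\tau:=K^{-1}\sum_k\tau(\bv_k)$, and $\hat\tau:=K^{-1}\sum_k\hat\tau_k$.
The empirical distribution of $X_1,\ldots,X_K$ is $\hat P$.
An interval $I$ is \emph{valid} if $\PP(\tau\in I)\ge1-\alpha$ for every fixed collection of potential outcomes.
It may use all the labeled data and auxiliary randomness.
Its width is $|I|$.

To compare widths we use a model, which plays no part in the definition of validity.
Let $G$ be a distribution on $[0,1]^2$.
Each stratum independently draws response rates $p=(p_1,p_0)$ from $G$.
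Given $p$, its subjects' pairs of potential outcomes are IID with means $p_1$ and $p_0$.
Put $\Delta:=p_1-p_0$.
However the two outcomes are coupled, $X$ has conditional distribution $P_p:=\mathrm{Bin}(m,p_1)\times\mathrm{Bin}(b-m,p_0)$ and marginal distribution $P_G:=\EE_GP_p$.
The \emph{monotone coupling} is the one with $\PP(\delta_j\ne0\mid p)=|\Delta|$, the smallest possible value.
Let $\mu_G$ be the distribution of the table under that coupling.

Finally, let $\cE_D$ be the error of the best uniform approximation to $|t|$ on $[-1,1]$ by polynomials of degree at most $D$.
\citet{bernstein} proved that the limit
\begin{equation}\label{eq:bernstein}
\beta:=\lim_{D\to\infty}D\,\cE_D
\end{equation}
exists and is positive.
Its value is $0.28016\ldots$ \citep{varga}.

\section{Classical variance bounds}

Let $S_1^2$, $S_0^2$, and $S_\delta^2$ be the variances of $y_j(1)$, $y_j(0)$, and $\delta_j$ within a stratum, with divisor $b-1$.
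Neyman's formula is
\begin{equation}\label{eq:neyman}
V(\bv):=b\operatorname{Var}_\bv(\hat\tau_k)=\frac bmS_1^2+\frac b{b-m}S_0^2-S_\delta^2 .
\end{equation}
The variance of $\sqrt n(\hat\tau-\tau)$ is $K^{-1}\sum_kV(\bv_k)$, and $V\le b$ because $|\hat\tau_k|\le1$.

The Wald interval drops the last term of \eqref{eq:neyman} and estimates the other two by sample variances.
Under the model, $\sqrt n$ times its width converges to $2z\sigma_N(G)$, where
\[
\sigma_N^2(G):=\EE_G\Big[\frac bm\,p_1(1-p_1)+\frac b{b-m}\,p_0(1-p_0)\Big].
\]
Among couplings, the monotone one maximizes the expected value of $V$.
That gives Robins's bound, averaged over strata:
\[
\sigma_R^2(G):=\mu_GV=\sigma_N^2(G)-\EE_G\big[|\Delta|-\Delta^2\big].
\]
Both quantities depend on the design only through the ratio $m/b$.
Neither shows any cost of small strata.

\section{The shortest valid intervals}

A valid interval must also cover for populations that the model would almost never generate.
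Some of those produce data indistinguishable from the model's, yet have fewer affected subjects and a larger variance.
For $P$ in the convex hull of the $P_\bv$, define
\[
d_*(P):=\min\{\mu d: P_\mu=P\}.
\]
The \emph{penalty} and the penalized variance are
\[
\gamma(G):=\EE_G|\Delta|-d_*(P_G),\qquad \sigma_*^2(G):=\sigma_R^2(G)+\gamma(G).
\]
Taking $\mu=\mu_G$ shows that $0\le\gamma(G)\le1$.
Since $d\ge|\tau(\cdot)|$ and $\tau(\cdot)$ is estimable, $d_*(P_G)\ge|\EE_G\Delta|$.
Hence there is no penalty unless $\Delta$ takes both signs.

\subsection{The optimal width}

The following procedure bounds the variance over a preliminary confidence set, as in \citet{bergerboos}.
We call it LPI, for \emph{linear programming interval}.

\begin{algorithm}\label{alg}
Input: $X_1,\ldots,X_K$ and $\alpha$.
Output: an interval $I_K^*$ for $\tau$.
\begin{enumerate}
\item Set $\nu\leftarrow\alpha K^{-1/4}/3$ and $\rho\leftarrow\{2K^{-1}\log(2^J/\nu)\}^{1/2}$.
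\item Set $\hat V\leftarrow\max\{\mu V:\|P_\mu-\hat P\|_1\le\rho\}$, or $\hat V\leftarrow b$ if no distribution $\mu$ is feasible.
\item Return
\[
\hat\tau\pm\frac1{\sqrt n}\Big\{\Phi^{-1}(1-\alpha/2+\nu)\,\hat V^{1/2}+\frac4\nu\Big(\frac{2b}{\alpha K}\Big)^{1/2}\Big\}.
\]
\end{enumerate}
\end{algorithm}

Step 2 is a linear program with $O(b^3)$ variables, however many strata there are.

\begin{theorem}\label{thm:width}
Fix $b$ and $m$ with $2\le m\le b-2$.
\begin{enumerate}[(a)]
\item For every $G$ and every sequence of valid intervals $I_K$,
\[
\lim_{\epsilon\downarrow0}\ \liminf_{K\to\infty}\ \sup_{G'}\ \sqrt n\;\EE_{(1-\epsilon)G+\epsilon G'}|I_K|\ \ge\ 2z\,\sigma_*(G),
\]
where $G'$ ranges over distributions on $[0,1]^2$.
\item LPI is valid for every $K$, and $\sqrt n\,\EE_G|I_K^*|\to2z\,\sigma_*(G)$ uniformly in $G$.
It gives equality in (a) for every $G$.
\end{enumerate}
\end{theorem}

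The supremum in (a) excludes intervals tailored to a single $G$.
The bound applies to any test statistic, combining function, or multiplicity adjustment, and the interval need not be centered at $\hat\tau$.
The proof is in Appendix~\ref{app:width}.

\subsection{The size of the penalty}

Let $\Gamma(b,m):=\sup_G\gamma(G)$.

\begin{theorem}\label{thm:price}
\begin{enumerate}[(a)]
\item As $b\to\infty$, uniformly over $m$ with $\min(m,b-m)\ge17\sqrt{b\log b}$,
\[
\Gamma(b,m)=\frac{2\beta+o(1)}{\sqrt{b\log b}}.
\]
\item There are absolute constants $c_1,c_2>0$ such that, whenever $2\le m\le b-2$,
\[
c_1\le\Gamma(b,m)\,\min\{m,\ b-m,\ \sqrt{b\log b}\}\le c_2 .
\]
\end{enumerate}
\end{theorem}

In particular $\Gamma(b,m)>0$.
For no fixed stratum size does a valid interval attain Robins's width uniformly in $G$.

The proof is in Appendix~\ref{app:price}; here is the idea.
Every polynomial in $\Delta$ of degree at most $\ell$ has an unbiased estimate, which suggests a penalty of order $\cE_\ell\approx\beta/\ell$.
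But the estimate must also not overstate $d$, on average, for a fixed table in which about half the subjects are helped and the rest are harmed.
On such tables an oscillation of frequency $D$ in the polynomial is amplified by roughly $e^{D^2/(2b)}$.
Oscillations of height $1/D$ stay bounded only up to $D\approx\sqrt{b\log b}$, so that is the usable degree.

\section{Illustration}\label{sec:illustration}

This section compares the optimum with three other intervals.
Proofs are in Appendix~\ref{app:compare}.

\subsection{The Wald interval and SPT}

\begin{proposition}\label{prop:wald}
If $\ell\ge4$, then $\sigma_*(G)\le\sigma_N(G)$, with equality if and only if $\Delta\in\{-1,0,1\}$ almost surely.
\end{proposition}

Thus, with at least four subjects per arm in each stratum, LPI is asymptotically shorter than the Wald interval except in that special case.

SPT retains each collection of tables that is algebraically compatible with the data and has $P$-value above $\alpha$ for the statistic $|\hat\tau-\tau|$.
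It reports the range of their ATEs.
We consider the version that uses full randomization $P$-values.

\begin{proposition}\label{prop:spt}
Fix an even $b$ and let $m=b/2$.
For every $G$,
\[
\liminf_{K\to\infty}\sqrt n\;\EE_G|I_K^{\mathrm{SPT}}|\ \ge\ z\sqrt{1-(\EE_G\Delta)^2}.
\]
\end{proposition}

Suppose both response rates equal $\theta$ in every stratum.
Then $\gamma=0$ and $\sigma_*^2=4\theta(1-\theta)$, so in the limit SPT is at least $1/(4\sqrt{\theta(1-\theta)})$ times as wide as LPI.
That factor exceeds $2.5$ at $\theta=0.01$ and is unbounded as $\theta\to0$.

\subsection{Coverage on average over the model}

\begin{proposition}\label{prop:model}
Fix $b$ and $m$.
There are intervals whose probability of covering $\tau$, averaged over the model, is at least $1-\alpha-o(1)$ as $K\to\infty$ for every $G$ and every coupling, and for which $\sqrt n\,\EE_G|I_K|$ has a limit no larger than $2z\{\sigma_R^2(G)+3\cE_\ell\}^{1/2}$.
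\end{proposition}

For a fixed allocation ratio, $\cE_\ell=O(1/b)$.
The target $\tau$ and the distribution of the data are the same as in Theorem~\ref{thm:width}.
The larger order $1/\sqrt{b\log b}$ is therefore the cost of relying on the randomization alone.

\section{Conclusions}

With many strata of a common size and allocation, the shortest valid intervals are governed by the smallest fraction of affected subjects that is consistent with the distribution of the data.
For a fixed allocation ratio, that fraction can fall short of $\EE_G|\Delta|$ by $(2\beta+o(1))/\sqrt{b\log b}$, and by no more.

Our width comparisons let $K\to\infty$ before $b\to\infty$.
The constants in LPI were chosen for ease of proof, and we do not claim that it is short in small experiments.
It remains open to find the optimal width when $b$ and $K$ grow together, and to find a version of LPI that is competitive at moderate $K$.

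\appendix

\section{The Optimal Width}\label{app:width}

Let $j_1,j_2,\ldots$ be subjects drawn at random without replacement from a stratum with table $\bv$, and define
\[
A_r(\bv):=\EE\prod_{i=1}^r\delta_{j_i}.
\]
Under the model, the expected value of $A_r$ given $p$ is $\Delta^r$.

\begin{lemma}\label{lem:est}
The functions $A_0,\ldots,A_\ell$ are estimable, and so is $V+d$.
If $V(\bv)+d(\bv)=P_\bv q$ for all $\bv$, then
\begin{equation}\label{eq:vbar}
\bar V(P):=\max\{\mu V:P_\mu=P\}=Pq-d_*(P),\qquad \bar V(P_G)=\sigma_*^2(G).
\end{equation}
\end{lemma}

\begin{proof}
For $r\le\ell$, draw distinct treated subjects $t_1,\ldots,t_r$ and distinct controls $c_1,\ldots,c_r$ at random, and form $\prod_i\{y_{t_i}(1)-y_{c_i}(0)\}$.
Its expected value given the assignment is a function of $X$ that does not depend on $\bv$.
Unconditionally, each of the $2^r$ terms in the expanded product involves a uniformly random sequence of $r$ distinct subjects.
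The product therefore has the same expected value as $\prod_i\{y_{j_i}(1)-y_{j_i}(0)\}$, namely $A_r$.

The sample variances are unbiased for $S_1^2$ and $S_0^2$, and $S_\delta^2=d-A_2$.
By \eqref{eq:neyman}, $V+d$ is estimable, which gives the first identity.
The second follows from $P_Gq=\mu_G(V+d)=\sigma_R^2(G)+\EE_G|\Delta|$.
\end{proof}

\begin{lemma}\label{lem:dual}
The vectors $P_p$, $p\in[0,1]^2$, span $\mathbb R^J$.
There is a compact convex set $\mathcal D\subset\{g:P_\bv g\le d(\bv)\text{ for all }\bv\}$ such that $d_*(P)=\max_{g\in\mathcal D}Pg$ for every $P$ in the convex hull of the $P_\bv$.
In particular, $d_*$ and $\bar V$ are Lipschitz.
\end{lemma}

\begin{proof}
The coordinates of $P_p$ are linearly independent polynomials in $p$, so the $P_p$ span.
They are mixtures of the $P_\bv$, so the $P_\bv$ span too.
By linear programming duality, $d_*(P)$ is the maximum of $Pg$ over the polyhedron $\{g:P_\bv g\le d(\bv)\text{ for all }\bv\}$.
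That polyhedron contains no line, so the maximum is attained at a vertex.
Let $\mathcal D$ be the convex hull of its vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}(a)]
Assume $\sigma_*(G)>0$.
By \eqref{eq:vbar} there is $\mu$ with $P_\mu=P_G$ and $\mu V=\sigma_*^2(G)$.
We use a small fraction of the strata to hide the randomization error of the others.
\begin{enumerate}
\item \emph{A random population.}
Choose $J$ linearly independent vectors $P_p$, and let $\Sigma$ be their convex hull.
It has full dimension in the simplex of distributions on $\cX$, and each $\xi\in\Sigma$ equals $P_{G_\xi}$ for a distribution $G_\xi$ on the chosen points.
Fix $\epsilon\in(0,1)$ and draw $\xi$ uniformly from $\Sigma$.
Independently make each stratum \emph{masking} with probability $\epsilon$, and \emph{ordinary} otherwise.
Draw the tables of ordinary strata from $\mu$ and those of masking strata from $\mu_{G_\xi}$.
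Put the subjects of each stratum in random order.

Given $\xi$, the $X_k$ are IID with distribution $(1-\epsilon)P_G+\epsilon\xi$.
Given $X_k$, the labeled data of stratum $k$ are uniform over their possible arrangements.
So, given $\xi$, the data have the same distribution as under the model $(1-\epsilon)G+\epsilon G_\xi$.
It suffices to bound $\EE|I_K|$ from below for this random population.

\item \emph{The error.}
Write $\sqrt n(\hat\tau-\tau)=U_0+U_1$, where $U_0$ and $U_1$ are the sums of $\sqrt{b/K}\,\{\hat\tau_k-\tau(\bv_k)\}$ over ordinary and masking strata, respectively.
By the central limit theorem, $U_0\Rightarrow N(0,s^2)$ with $s^2=(1-\epsilon)\sigma_*^2(G)$.
Also $\EE U_1^2\le\epsilon b$, so $\PP(|U_1|>\epsilon^{1/3})\le b\epsilon^{1/3}$.

\item \emph{The data are asymptotically independent of $U_0$.}
Let $L$ be the number of masking strata.
Write the count vector $N:=K\hat P$ as $N_0+N_1$, the contributions of ordinary and masking strata.

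Suppose for a moment that $\xi$ were uniform on the whole simplex.
By the Dirichlet integral, $N_1$ given $L$ would be uniform on the nonnegative integer vectors with sum $L$.
The events $\{\xi\in\Sigma\}$ and $\{N_1/L\in\Sigma\}$ would differ with probability tending to zero as $L\to\infty$, because $N_1/L-\xi\to0$ and the boundary of $\Sigma$ is null.
Conditioning on each event in turn shows that, for the actual $\xi$, the distribution of $N_1$ given $L$ is within $o(1)$ in total variation of the uniform distribution on the integer points of $L\Sigma$.

Now condition on the set of ordinary strata and on their tables and assignments.
This fixes $U_0$, $N_0$, and $L$, and leaves $N$ nearly uniform on the integer points of $N_0+L\Sigma$.
In probability, $N_0/K\to(1-\epsilon)P_G$ and $L/K\to\epsilon$.
The simplices $N_0+L\Sigma$ and $K\{(1-\epsilon)P_G+\epsilon\Sigma\}$ lie in the same hyperplane.
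The second contains on the order of $K^{J-1}$ integer points, and their symmetric difference contains $o_P(K^{J-1})$.
Hence the conditional distribution of $N$ is within $o_P(1)$ of a nonrandom distribution.
It follows that the joint distribution of $(N,U_0)$ is within $o(1)$ in total variation of the product of its marginals.

The construction is invariant under relabeling the strata and the subjects within strata.
So, given $(N,U_0)$, the labeled data are uniform over all data sets with counts $N$.
The conclusion therefore holds with the labeled data in place of $N$.

\item \emph{Coverage.}
If $\tau\in I_K$ and $|U_1|\le\epsilon^{1/3}$, then $U_0$ lies in an interval of width $\sqrt n|I_K|+2\epsilon^{1/3}$ determined by the data and any auxiliary randomness.
An interval of width $w$ has $N(0,s^2)$ probability at most $2\Phi(w/(2s))-1$, which is concave in $w\ge0$.
Validity, steps 2 and 3, and Jensen's inequality give
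\[
1-\alpha-b\epsilon^{1/3}\le2\Phi\Big(\frac{\sqrt n\,\EE|I_K|+2\epsilon^{1/3}}{2s}\Big)-1+o(1).
\]
Let $K\to\infty$ and then $\epsilon\downarrow0$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}(b)]
Whenever the $X_k$ are independent, Hoeffding's inequality and a union bound over subsets of $\cX$ give
\begin{equation}\label{eq:hoeff}
\PP(\|\hat P-\EE\hat P\|_1>\rho)\le2^Je^{-K\rho^2/2}=\nu .
\end{equation}

\emph{Validity.}
Fix the potential outcomes.
Then $U:=\sqrt n(\hat\tau-\tau)$ is a sum of independent centered terms bounded by $B:=2\sqrt{b/K}$.
Let $s^2$ be its variance.
By \eqref{eq:hoeff}, with probability at least $1-\nu$ the empirical distribution of the tables is feasible in step 2 of Algorithm~\ref{alg}, and then $\hat V\ge s^2$.
The Berry--Esseen inequality for independent summands holds with constant 1 \citep{vanbeek}, so
\begin{equation}\label{eq:be}
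\sup_t|\PP(U\le st)-\Phi(t)|\le B/s .
\end{equation}
If $s\ge2B/\nu$, this gives $\PP\{|U|>s\,\Phi^{-1}(1-\alpha/2+\nu)\}\le\alpha-\nu$.
Otherwise Chebyshev's inequality gives $\PP\{|U|>(2B/\nu)\sqrt{2/\alpha}\}\le\alpha/2\le\alpha-\nu$.
In both cases LPI fails to cover with probability at most $\alpha$.

\emph{Width.}
Under the model, $\|\hat P-P_G\|_1\le\rho$ with probability at least $1-\nu$.
On that event,
\[
\bar V(P_G)\le\hat V\le\max\{\bar V(P):\|P-P_G\|_1\le2\rho\}.
\]
Since $\bar V$ is Lipschitz, $0\le\hat V\le b$, and $\rho$, $\nu$, and $B/\nu$ tend to zero, the limit holds uniformly in $G$.
Equality in (a) follows from the continuity of $\bar V$.
\end{proof}

\section{The Size of the Penalty}\label{app:price}

Write $\Gamma=\Gamma(b,m)$.

\subsection{Lower bound}

The key step is that a certain polynomial has nonnegative coefficients in the Bernstein basis.
\citet{lorentz} studied the limited approximating power of such polynomials.

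\begin{lemma}\label{lem:lower}
We have $\Gamma\ge\cE_\ell$.
Moreover, $\Gamma\ge(2\beta-o(1))/\sqrt{b\log b}$ as $b\to\infty$, uniformly in $m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual} and the minimax theorem,
\[
\Gamma=\sup_G\min_{g\in\mathcal D}\EE_G\big[|\Delta|-P_pg\big]=\min_{g\in\mathcal D}\max_p\big[|\Delta|-P_pg\big].
\]
Take a minimizing $g$.
Averaging $P_\bv g\le d(\bv)$ over the monotone coupling gives $P_pg\le|\Delta|$, so
\begin{equation}\label{eq:sandwich}
|\Delta|-\Gamma\le P_pg\le|\Delta|\qquad\text{for all }p.
\end{equation}
At $p=((1+t)/2,\,1/2)$, the function $2P_pg+\Gamma$ is a polynomial in $t$ of degree at most $m$ that is within $\Gamma$ of $|t|$.
Hence $\Gamma\ge\cE_m$, and by symmetry $\Gamma\ge\cE_{b-m}$.

Next let $f(t):=P_pg$ at $p=((1+t)/2,(1-t)/2)$, where $\Delta=t$.
These rates also arise from the coupling $y_j(0)=1-y_j(1)$.
Under that coupling the table is $(0,u,b-u,0)$ with $u\sim\mathrm{Bin}(b,(1+t)/2)$.
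Since $P_\bv g\le1$ for every table,
\[
1-f(t)=\sum_{u=0}^bc_u\Big(\frac{1+t}2\Big)^u\Big(\frac{1-t}2\Big)^{b-u}\quad\text{with all }c_u\ge0 .
\]
Let $\zeta=\cos(\theta-iw)$, with $\theta$ real and $0<w\le1$.
Then $|1+\zeta|+|1-\zeta|=2\cosh w$, so there is $t\in[-1,1]$ with $|1\pm\zeta|=(1\pm t)\cosh w$.
Using $c_u\ge0$, \eqref{eq:sandwich}, and $\Gamma\le1$,
\begin{equation}\label{eq:strip}
|1-f(\zeta)|\le(\cosh w)^b\{1-f(t)\}\le2e^{bw^2/2}.
\end{equation}

Write $\varphi(\theta):=1-f(\cos\theta)=\sum_{|j|\le b}a_je^{ij\theta}$, where $a_{-j}=a_j$.
The $j$th Fourier coefficient of $\varphi(\cdot-iw)$ is $a_je^{jw}$.
So for every positive integer $D$,
\[
\sum_{j>D}a_je^{ij\theta}=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta-x-iw)\,\frac{e^{(D+1)(ix-w)}}{1-e^{ix-w}}\,dx .
\]
The modulus of the denominator is at least a constant times $w+|x|$.
By \eqref{eq:strip}, the sum is $O(e^{bw^2/2-Dw}\log(2/w))$, with an absolute constant.
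The same bound holds for the sum over $j<-D$.

Fix $\kappa>1$, and take $D=\lceil\sqrt{\kappa b\log b}\,\rceil$ and $w=D/b$.
The bound becomes $O(b^{-\kappa/2}\log b)=o(1/D)$.
The remaining terms $\sum_{|j|\le D}a_je^{ij\theta}$ form a polynomial of degree at most $D$ in $\cos\theta$.
Thus $f$ is within $o(1/D)$ of such a polynomial on $[-1,1]$.
By \eqref{eq:sandwich}, $f+\Gamma/2$ is within $\Gamma/2$ of $|t|$, so
\[
\cE_D\le\Gamma/2+o(1/D).
\]
Apply \eqref{eq:bernstein}, and then let $\kappa\downarrow1$.
\end{proof}

\subsection{Upper bound}

We need a nearly best approximation to the absolute value whose oscillations decay away from the origin.

\begin{lemma}\label{lem:H}
For every $\eta>0$ there are a constant $C$ and an entire function $H$, real on $\mathbb R$, such that for all real $x$ and all $r\ge2$,
\[
\big|H(x)-|x|\big|\le\beta+\eta,\qquad |H^{(r)}(x)|\le C\min\Big\{1,\frac{r^2}{1+x^2}\Big\}.
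\]
\end{lemma}

\begin{proof}
The \emph{spectrum} of a function is the support of its distributional Fourier transform.
Let $\chi$ be the square of the characteristic function of a smooth even density supported in $[-1/2,1/2]$.
Then $\chi$ is an even Schwartz function with spectrum in $[-1,1]$, and $0\le\chi\le\chi(0)=1$.
Let $H_0$ be the convolution of $|x|$ with the density $\chi/\!\int\!\chi$.
Then $H_0''=2\chi/\!\int\!\chi$, so $H_0$ has spectrum in $[-1,1]$.
Also $H_0(x)-|x|$ is bounded and tends to zero as $|x|\to\infty$.

Let $f_D$ be the best approximation of degree $D$ to $|t|$, and put $T(x):=Df_D(\sin(x/D))$.
This is a trigonometric polynomial with spectrum in $[-1,1]$, and
$\big|T(x)-|x|\big|\le D\cE_D+|x|^3/(6D^2)$.
For $\epsilon>0$ define
\[
H_1(x):=H_0(x)+\chi(\epsilon x)\{T(x)-H_0(x)\}.
\]
Then
\[
\big|H_1(x)-|x|\big|\le\{1-\chi(\epsilon x)\}\,\big|H_0(x)-|x|\big|+D\cE_D+\frac{|x|^3\chi(\epsilon x)}{6D^2}.
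\]
The first term tends to zero uniformly as $\epsilon\to0$.
For fixed $\epsilon$, the last tends to zero uniformly as $D\to\infty$.
By \eqref{eq:bernstein}, we can choose $\epsilon$ and then $D$ so that $H(x):=(1+\epsilon)H_1(x/(1+\epsilon))$ is within $\beta+\eta$ of $|x|$.

The function $H_1''$ is Schwartz, with spectrum in $[-1-\epsilon,1+\epsilon]$.
Hence there is a smooth $\psi$ supported in $[-1,1]$ such that
\[
H^{(r)}(x)=\int(i\omega)^{r-2}\psi(\omega)e^{i\omega x}\,d\omega,\qquad r\ge2.
\]
So $H$ is entire and $|H^{(r)}|\le C$.
Two integrations by parts give $x^2|H^{(r)}(x)|\le Cr^2$.
\end{proof}

From now on, $C$ denotes constants that do not depend on $b$, $m$, $\lambda$, or the table.
Define
\[
\Psi(x):=\sum_{r\ge2}r^2(ex/r)^{r/2},\qquad x\ge0.
\]
This function is increasing, and $\Psi(x)\le x\Psi(1)$ for $x\le1$.
For any $\theta>1$, the inequality $(e\theta x/r)^r\le e^{\theta x}$ gives
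\begin{equation}\label{eq:Psi}
\Psi(x)\le e^{\theta x/2}\sum_{r\ge2}r^2\theta^{-r/2}.
\end{equation}

\begin{lemma}\label{lem:F}
Fix $\eta>0$.
Suppose $\lambda\ge1$ and $R:=\lfloor17\lambda\rfloor\le\ell$.
There is an estimable $F$ such that, with $a:=(\beta+\eta+C2^{-R})/\lambda$,
\begin{align}
\mu_GF&\ge\EE_G|\Delta|-a&&\text{for every }G,\label{eq:F1}\\
F(\bv)&\le|\tau(\bv)|+a+Q(\bv)&&\text{for every }\bv,\label{eq:F2}
\end{align}
where
\[
Q(\bv):=\frac{C}{\lambda\{1+\lambda^2\tau(\bv)^2\}}\,\Psi\Big(\frac{\lambda^2\,b\,d(\bv)}{(b-R)^2}\Big).
\]
\end{lemma}

\begin{proof}
Take $H$ from Lemma~\ref{lem:H}, and let $h(t):=H(\lambda t)/\lambda=\sum_jh_jt^j$.
Then $h$ is within $(\beta+\eta)/\lambda$ of $|t|$, and $|h_j|\le C\lambda^{j-1}/j!$ for $j\ge2$.
Because $3e/17<1/2$,
\begin{equation}\label{eq:tail}
\sum_{j>R}3^j|h_j|\le\frac C\lambda\sum_{j>R}\Big(\frac{3e\lambda}j\Big)^j\le\frac{C2^{-R}}\lambda .
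\end{equation}
Put $f(t):=\sum_{j\le R}h_jt^j$ and $F:=\sum_{j\le R}h_jA_j$, the polar form of $f$ evaluated at the individual effects.
By Lemma~\ref{lem:est}, $F$ is estimable.
Since $\mu_GF=\EE_Gf(\Delta)$, \eqref{eq:tail} gives \eqref{eq:F1}.

Fix a table, and write $t=\tau(\bv)$, $d=d(\bv)$, $u_j=\delta_j-t$, and $M_r:=\EE\prod_{i\le r}u_{j_i}$.
Expanding the product that defines $A_j$ gives $A_j=\sum_r\binom jrt^{j-r}M_r$.
Hence
\[
F(\bv)=\sum_{r\le R}f^{(r)}(t)\,M_r/r! .
\]
Since $|t|\le1$ and $|M_r|\le2^r$, replacing $f$ by $h$ changes this sum by at most the left side of \eqref{eq:tail}.
Also $M_0=1$ and $M_1=0$.
So Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:expand}
F(\bv)\le|t|+a+\frac{C}{\lambda(1+\lambda^2t^2)}\sum_{r=2}^Rr^2\lambda^r\frac{|M_r|}{r!}.
\end{equation}

It remains to bound $M_r$, which we do by a standard Cauchy estimate.
If $d=0$, then $M_r=0$ for all $r\ge1$, so suppose $d>0$.
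The number $\binom brM_r$ is the coefficient of $\zeta^r$ in $\prod_j(1+\zeta u_j)$.
Since $\sum_ju_j=0$ and $\sum_ju_j^2\le bd$,
\[
\prod_j|1+\zeta u_j|^2=\prod_j\big(1+2u_j\operatorname{Re}\zeta+u_j^2|\zeta|^2\big)\le e^{bd|\zeta|^2}.
\]
Integrating over the circle $|\zeta|^2=r/(bd)$ gives $\binom br|M_r|\le(ebd/r)^{r/2}$.
Finally, $r!\binom br\ge(b-R)^r$ for $r\le R$.
Substituting into \eqref{eq:expand} proves \eqref{eq:F2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Lemma~\ref{lem:lower} gives the lower bound in (a).
It also gives the lower bound in (b), because $\inf_{D\ge1}D\cE_D>0$; for bounded $b$, its first assertion suffices.

For the upper bounds, take $\lambda$ and $F$ as in Lemma~\ref{lem:F}.
Suppose that
\begin{equation}\label{eq:slack}
Q(\bv)\le d(\bv)-|\tau(\bv)|+a'\qquad\text{for all }\bv .
\end{equation}
Then $F\le d+a+a'$.
Since $F$ is estimable, every $\mu$ with $P_\mu=P_G$ satisfies
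\[
\mu d\ge\mu_GF-a-a'\ge\EE_G|\Delta|-2a-a'.
\]
Thus $\Gamma\le2a+a'$.
We verify \eqref{eq:slack} in two ranges of $\lambda$.

If $\lambda^2\le b$, the argument of $\Psi$ is at most 4, since $R\le b/2$.
So \eqref{eq:slack} holds with $a'=C/\lambda$, and $\Gamma\le C/\lambda$.

Now fix $0<\kappa<\kappa'<1$, suppose $b\le\lambda^2\le\kappa b\log b$, and let $b\to\infty$.
The argument of $\Psi$ is at most $(\kappa+o(1))\,d(\bv)\log b$.
By \eqref{eq:Psi} with $1<\theta<\kappa'/\kappa$, the value of $\Psi$ is at most $Cb^{\kappa'/2}$.
There are three kinds of tables.
\begin{enumerate}
\item \emph{Few subjects are affected:} $d(\bv)\le(\log b)^{-2}$.
The argument of $\Psi$ is $O(1/\log b)$, so $Q(\bv)=o(1/\lambda)$.
\item \emph{The net effect is not small:} $|\tau(\bv)|\ge b^{-1/4}$.
Then $\lambda^2\tau(\bv)^2\ge b^{1/2}$, so $Q(\bv)\le Cb^{(\kappa'-1)/2}/\lambda=o(1/\lambda)$.
\item \emph{Neither condition holds.}
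Then $d(\bv)-|\tau(\bv)|\ge(\log b)^{-2}-b^{-1/4}$.
For large $b$ this exceeds $Q(\bv)$, which is at most $Cb^{(\kappa'-1)/2}$.
\end{enumerate}
So \eqref{eq:slack} holds with $a'=o(1/\lambda)$, and
\begin{equation}\label{eq:upper}
\Gamma\le(2\beta+2\eta+o(1))/\lambda,
\end{equation}
uniformly in $m$ and $\lambda$.

For (a), take $\lambda=\sqrt{\kappa b\log b}$, for which $R\le\ell$.
Apply \eqref{eq:upper}, and then let $\eta\downarrow0$ and $\kappa\uparrow1$.
For (b), take $\eta=1$, $\kappa=1/2$, and $\lambda=\min\{\ell/17,\sqrt{\kappa b\log b}\}$.
The two ranges together give $\Gamma\le C/\lambda$.
If $\lambda<1$ or $b$ is bounded, that inequality follows from $\Gamma\le1$.
\end{proof}

\section{Comparisons with Other Intervals}\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:wald}]
Let $\mu$ attain $\bar V(P_G)$.
Since $S_1^2$ and $S_0^2$ are estimable, $\sigma_*^2=\sigma_N^2-\mu S_\delta^2\le\sigma_N^2$.
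If equality holds, $\delta_j$ is constant in every table in the support of $\mu$, so $\mu A_2=\mu A_4$.
Both functions are estimable when $\ell\ge4$.
Hence $\EE_G\Delta^2=\EE_G\Delta^4$, which forces $\Delta\in\{-1,0,1\}$.
Conversely, that condition gives $\sigma_N=\sigma_R\le\sigma_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spt}]
Let $s_0^2:=\{1-(\EE_G\Delta)^2\}/4$, and assume $s_0>0$.
Fix $0<c<zs_0$.
Consider any data with $|\hat\tau-\EE_G\Delta|\le K^{-1/3}$, an event whose probability tends to one.

Impute each missing $y_j(1)$ by a Bernoulli variable with mean $(1+\hat\tau)/2$, and each missing $y_j(0)$ by one with mean $(1-\hat\tau)/2$, all independently.
The imputed ATE has mean $\hat\tau$.
In a balanced stratum, \eqref{eq:neyman} says that $V$ is the variance, with divisor $b-1$, of the numbers $y_j(1)+y_j(0)$.
These are now independent, each with variance $(1-\hat\tau^2)/4$, so the expected value of $V$ is at least that large.
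By Chebyshev's inequality, for large $K$ some imputation has ATE within $K^{-1/3}$ of $\hat\tau$ and has $K^{-1}\sum_kV(\bv_k)\ge s_0^2-o(1)$.

Changing imputed values one at a time moves the ATE in steps of $1/n$, up as far as $(\hat\tau+1)/2$ or down as far as $(\hat\tau-1)/2$.
So $o(K)$ changes bring it within $1/n$ of either of the values $\hat\tau\pm c/\sqrt n$.
They alter the average of $V$ by $o(1)$.
The resulting tables are compatible with the data.
By \eqref{eq:be}, their $P$-value is at least $2\{1-\Phi(c/s_0)\}-o(1)$, which exceeds $\alpha$ for large $K$.
Thus $\sqrt n\,|I_K^{\mathrm{SPT}}|\ge2c-o(1)$ with probability tending to one.
Let $c\uparrow zs_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Let $f_\ell$ be the best approximation of degree $\ell$ to $|t|$.
By Lemma~\ref{lem:est} there is $g$ with $P_pg=f_\ell(\Delta)-2\cE_\ell$ for all $p$.
With $q$ from the same lemma, use the interval
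\[
\hat\tau\pm z\,\big[\max\{\hat P(q-g),0\}/n\big]^{1/2}.
\]
The statistic $\hat P(q-g)$ is bounded.
It converges to $P_G(q-g)$, which lies between $\sigma_R^2+\cE_\ell$ and $\sigma_R^2+3\cE_\ell$.
Under the model, $\sqrt n(\hat\tau-\tau)$ is a normalized sum of bounded, centered IID terms, with variance at most $\sigma_R^2$ for every coupling.
Coverage follows from the central limit theorem, and the limit of the width from bounded convergence.
\end{proof}

\end{document}
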